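# PAC-Bayesian Policy Evaluation for Majorized Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds charge a posterior for its divergence $K$ from the prior. In reinforcement learning this charge is multiplied by a power of the effective horizon $H$, and on a single trajectory usually also by a mixing time. This paper shows that both multipliers disappear when the transition kernel is bounded above by a measure of finite mass $m$. The condition covers block and low-rank dynamics, and it implies no mixing. From one trajectory of length $n$, started anywhere, regression on overlapping returns satisfies an oracle inequality with a remainder of order $V_{\max}^2(K+\tilde O(Hm))/n$. The result holds for arbitrary bounded function classes, and needs neither Bellman completeness nor double sampling. A lower bound shows that the resulting rate for finite classes is minimax optimal up to logarithms. Independent transitions cannot attain it, even when $m=2$.

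## 1 Introduction

A prior over value functions is a convenient way to carry knowledge from one task to the next. PAC-Bayesian analysis (McAllester, 1999; Catoni, 2007) makes its use safe, since the guarantees remain valid when the prior is wrong. In regression with $n$ independent examples, a posterior at Kullback-Leibler divergence $K$ from the prior pays about $K/n$ in squared error.

Known bounds for reinforcement learning (RL) charge much more. Scale the values to $[0,1]$ and let $H=1/(1-\gamma)$. The bound of Fard et al. (2011) has a penalty of order $H^2\sqrt{\tau K/n}$, where $\tau$ is the *forgetting time* of the chain. It also contains a variance term that must be known or estimated for each candidate. Later PAC-Bayes bounds for dependent data still multiply $K$ by a delay or by an inverse spectral gap (Abélès et al., 2025; Karagulyan and Alquier, 2026). Some multiplier is needed in general: tabular estimation already costs $H/n$ per parameter, which is the familiar $(1-\gamma)^{-3}$ rate in these units (Azar et al., 2013).

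Our question comes from Proposition 5 of Fard et al. (2011). It lists, as a sufficient condition for a finite forgetting time, the *majorization* $P^r(\cdot|x)\le\nu$ of the $r$-step kernel by a fixed measure. This is evidently a misprint for Doeblin's minorization, which is the condition used by Samson (2000). Indeed, the chain that stays forever at one of two points is majorized by a measure of mass 2 and never forgets its start. Yet the printed condition is a natural one, and it can often be verified when nothing is known about mixing. What does it give for PAC-Bayesian policy evaluation?

This paper shows that it removes both the forgetting time and the horizon from the divergence term. If the one-step kernel is majorized with mass $m$, the penalty is $(K+\tilde O(Hm))/n$, with no logarithm on $K$. Thus, apart from an additive cost that is the same for all posteriors, the $n$ overlapping returns of one trajectory achieve the worst-case rate of $n$ independent rollouts. The chain may be non-stationary, periodic or reducible. We also prove that both terms are necessary, and that no estimator based on independent transitions has such a guarantee.

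## 2 Background and Notation

Fix a policy $\pi$ in a Markov decision process with a standard Borel state space $\mathcal X$ and discount factor $\gamma\in[0,1)$. Following $\pi$ produces a trajectory $X_0,R_0,X_1,R_1,\dots$, where $(R_t,X_{t+1})$ is drawn from a fixed kernel given $X_t$. The law of $X_0$ is arbitrary, and $P(\cdot|x)$ denotes the law of the next state.

Rewards lie in $[0,R_{\max}]$, and we choose units so that $V_{\max}=HR_{\max}=1$. In other units, squared errors are multiplied by $V_{\max}^2$. The *return*, the *value function* and the *return noise* are

$$G_t=\sum_{j\ge0}\gamma^jR_{t+j},\qquad V^\pi(x)=\mathbb E[G_t\mid X_t=x],\qquad \zeta_t=G_t-V^\pi(X_t).$$

**Definition 1.** *The chain is majorized with mass $m$ if there is a measure $\nu$ with $\nu(\mathcal X)=m<\infty$ such that $P(A|x)\le\nu(A)$ for all $x$ and all measurable $A$.*

Necessarily $m\ge1$. The learner needs to know neither $\nu$ nor $m$. Three examples are the following.

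- If every $P(\cdot|x)$ is a mixture of $S$ fixed distributions, as in a block MDP with $S$ latent states, one can take $m=S$.
- If the measures $P(\cdot|x)$ span a space of dimension $S$, one can take $m=2S$. Choose $S$ of them whose absolute determinant is at least half the supremum. By Cramer's rule, the others are combinations of these with coefficients at most 2 (Awerbuch and Kleinberg, 2008).
- If $X_{t+1}=F(X_t)+N(0,\sigma^2I)$ for any measurable $F:\mathbb R^D\to[0,1]^D$, one can take $m=(1+1/(\sigma\sqrt{2\pi}))^D$. The mixing time can be exponential in $1/\sigma^2$.

Since there may be no unique stationary distribution, we measure error by

$$\varepsilon_n^2(V)=\int(V-V^\pi)^2\,d\rho_n,\qquad \rho_n=\frac1n\sum_{t=1}^nP(\cdot|X_{t-1}).$$

This is the error at a fresh successor of a randomly chosen visited state. Section 4.2 treats the stationary norm.

Function classes are measurable spaces on which $(f,x)\mapsto f(x)$ is jointly measurable. For a probability measure $\mu$ on a class and a functional $Z$, we write $\mu Z=\int Z(f)\,d\mu(f)$. The prior $\mu_0$ is fixed in advance, and $K(\mu,\mu_0)$ is the Kullback-Leibler divergence. The letters $C,c$ denote positive absolute constants that may change between occurrences. For $0<\delta<1$, let

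$$L=\log(3mn/\delta),\qquad \Delta=mL(H+L),$$

$$\kappa(\mu)=\min\Big\{K(\mu,\mu_0)+\Delta,\ \ H\big(K(\mu,\mu_0)+\log(3/\delta)\big)\Big\}.$$

## 3 A PAC-Bayes bound for overlapping returns

Our main tool limits how well a data-dependent function can correlate with the return noise. Section 4 turns it into a bound on the value error.

**Theorem 2.** *Suppose that the chain is majorized with mass $m$, and let $\mu_0$ be a prior on a class of functions $f:\mathcal X\to[-1,1]$. With probability at least $1-\delta$, for all $\mu$,*

$$\mu\Big[\sum_{t=1}^nf(X_t)\zeta_t\Big]\le C\Big(\mu\Big[\sum_{t=1}^nf(X_t)^2\Big]+\kappa(\mu)\Big).\tag{1}$$

The second entry of $\kappa$ comes from the usual route: a tail bound for each $f$, followed by a change of measure. It holds for every chain. Its factor $H$ arises because nearby returns share most of their rewards, and the factor is already present for a single $f$. Sharper tail bounds alone therefore cannot give the first entry, $K+\Delta$.

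The proof, given in the appendix, reads the trajectory backwards. In reverse time $\zeta_{t+1}$ is known before $X_t$ is drawn. So $f(X_t)$ can be replaced by a prediction made from $X_{t+1}$, at a cost of $K$ with no factor $H$. Majorization makes these predictions so regular that *all* functions together cost only $\tilde O(Hm)$.

The main obstacle is that time reversal needs a reference measure, and without mixing no fixed measure need resemble the observed path. We choose the reference measure after seeing the path, from a fixed list of $\exp(O(mL))$ candidates.

## 4 Application to policy evaluation

From the data $(X_t,R_t)_{t=1}^n$, form the truncated returns and the every-visit Monte Carlo loss (Singh and Sutton, 1996):

$$\hat G_t=\sum_{s=t}^n\gamma^{s-t}R_s,\qquad \mathcal M_n(V)=\frac1n\sum_{t=1}^n\big(V(X_t)-\hat G_t\big)^2.$$

**Theorem 3.** *Suppose that the chain is majorized with mass $m$. Let $\mu_0$ be a prior on a class $\mathcal F$ of functions $V:\mathcal X\to[0,1]$, and let $0<\eta\le1/2$. With probability at least $1-\delta$, for all $\mu$,*

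$$\big|\mu\mathcal M_n-\mathcal M_n(V^\pi)-\mu\varepsilon_n^2\big|\le\eta\,\mu\varepsilon_n^2+\frac{C_0\,\kappa(\mu)}{\eta n},\tag{2}$$

*where $C_0$ is an absolute constant.*

*Proof.* Put $e_t=V(X_t)-V^\pi(X_t)$. Expanding the squares gives

$$n\big(\mathcal M_n(V)-\mathcal M_n(V^\pi)\big)=\sum_te_t^2-2\sum_te_t\zeta_t+2\sum_te_t(G_t-\hat G_t).$$

Fix $0<\lambda\le1$. Since $0\le G_t-\hat G_t\le\gamma^{n+1-t}$, the last term is at most $\lambda\sum_te_t^2+H/\lambda$ in absolute value.

Apply Theorem 2 to $\pm\lambda(V-V^\pi)$. Also apply (3) and (4) of the appendix, with $k=1$, $g_t=e_t^2$ and parameters $\pm\lambda$. With probability at least $1-\delta$, for all $\mu$,

$$\Big|\mu\sum_te_t\zeta_t\Big|\le C\lambda\,\mu\sum_te_t^2+\frac{C\kappa(\mu)}\lambda,$$

$$\Big|\mu\sum_te_t^2-n\,\mu\varepsilon_n^2\Big|\le\lambda n\,\mu\varepsilon_n^2+\frac{C\kappa(\mu)}\lambda.$$

Here we used $\kappa(\mu)\ge K(\mu,\mu_0)+\log(3/\delta)$. Since also $\kappa(\mu)\ge H$, taking $\lambda=c\eta$ proves (2). □

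The unknown number $\mathcal M_n(V^\pi)$ takes the place of the variance term of Fard et al. (2011). It is the same for every posterior, so it need not be estimated in order to compare posteriors.

### 4.1 Model selection

**Corollary 4.** *Let $\mathcal P$ be any family of posteriors, possibly depending on the data. Let $\hat\mu$ minimize $\mu\mathcal M_n+C_0K(\mu,\mu_0)/(\eta n)$ over $\mathcal P$. On the event of Theorem 3,*

$$(1-\eta)\,\hat\mu\varepsilon_n^2\le\inf_{\mu\in\mathcal P}\Big\{(1+\eta)\,\mu\varepsilon_n^2+\frac{2C_0\big(K(\mu,\mu_0)+\Delta\big)}{\eta n}\Big\}.$$

*The error of the mean $\int V\,d\hat\mu(V)$ is at most $\hat\mu\varepsilon_n^2$.*

*Proof.* Use (2) for $\hat\mu$, then the definition of $\hat\mu$, then (2) for $\mu$, bounding $\kappa$ by $K+\Delta$ each time. The last statement is Jensen's inequality. □

When $\mathcal P$ contains all posteriors, $\hat\mu$ is a Gibbs distribution. The corollary also covers the Gaussian posteriors of Fard et al. (2011), which interpolate between a transferred estimate and the LSTD solution, once predictions are clipped to $[0,1]$.

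### 4.2 The stationary norm

Let $t_{\rm mix}$ be the least $t\ge1$ with $\sup_{x,x',A}|P^t(A|x)-P^t(A|x')|\le1/2$. It is finite whenever the forgetting time is. There is then a unique stationary distribution $\rho^\pi$, and we write $\varepsilon_\pi^2(V)=\|V-V^\pi\|_{\rho^\pi}^2$.

**Corollary 5.** *If also $t_{\rm mix}<\infty$, then Theorem 3 and Corollary 4 hold with $\varepsilon_\pi^2$ in place of $\varepsilon_n^2$, after enlarging $C_0$ and adding $m\,t_{\rm mix}L^2$ to both $\kappa(\mu)$ and $\Delta$.*

The proof is in the appendix. For a block MDP with $S$ latent states and a finite class $\mathcal F$, the remainder is of order

$$\frac{\log|\mathcal F|+\tilde O\big(S(H+t_{\rm mix})\big)}{n}.$$

The cost of learning the representation is $\log|\mathcal F|$, and neither time scale multiplies it.

### 4.3 Majorization after several steps

Suppose only that $P^r$ is majorized with mass $m$, for some $r\le n$. Then Theorems 2 and 3 hold with $\kappa(\mu)$ replaced by $rK(\mu,\mu_0)+mL(H+rL)$.

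To see this, fix $s\in\{1,\dots,r\}$ and consider the chain $(X_{s+jr})_{j\ge0}$, with discount $\gamma^r$ and rewards $\sum_{i<r}\gamma^iR_{s+jr+i}$. It is majorized, and has the same returns and value function as the original chain. Apply Theorem 2 to each $s$ with confidence $\delta/r$, and add the results, using $r/(1-\gamma^r)\le H+r$. The $r$ omitted initial terms contribute at most $r$. The proof of Theorem 3 is unchanged.

## 5 Lower Bounds

The two results of this section, both proved in the appendix, concern finite classes that contain $V^\pi$. Estimators may be randomized and may return any function.

### 5.1 A single trajectory

Let $|\mathcal F|\le2^d$ with $d\ge1$, and let $\hat V$ minimize $\mathcal M_n$ over $\mathcal F$. Apply Theorem 3 with a uniform prior and $\eta=1/2$, and integrate over $\delta$. This gives

$$\mathbb E\,\varepsilon_n^2(\hat V)\le C\min\Big\{1,\ \frac{d+Hm\log^2(3mn)}n,\ \frac{Hd}n\Big\}.$$

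**Theorem 6.** *Let $\gamma\ge1/2$ and $m\ge3$, and let $d\ge2$ and $n\ge1$ be integers. There are a class $\mathcal F$ with $|\mathcal F|\le2^d$ and a family of chains, each majorized with mass at most $m$ and having $V^\pi\in\mathcal F$, with the following property. Every estimator that observes the trajectory up to $X_{n+1}$ satisfies, on some member of the family,*

$$\mathbb E\,\varepsilon_n^2(\hat V)\ge c\min\Big\{1,\ \frac{d+H\min(m,d)}n\Big\}.$$

This determines the minimax rate up to a factor $\log^2(3mn)$. The rate is determined up to a constant when $d\le m$ or $d\ge Hm\log^2(3mn)$.

### 5.2 Independent transitions

Mixing-based analyses treat a trajectory as a weakened independent sample. Corollary 5 cannot be obtained in that way, because it is false for independent transitions.

**Proposition 7.** *Let $\gamma\ge1/2$ and let $d\ge4$ be an integer. There are a class with $|\mathcal F|=2^{d+1}$ and a family of chains with $m=2$, $t_{\rm mix}\le CH$ and $V^\pi\in\mathcal F$, with the following property. Every estimator given $n\le Hd/16$ independent transitions $(X,R,X')$ with $X\sim\rho^\pi$ has, on some member of the family, $\varepsilon_\pi^2(\hat V)\ge1/3600$ with probability at least $1/4$.*

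For $d=\lceil H\rceil$, a small constant error thus requires order $H^2$ independent transitions. By Corollary 5, a trajectory of length $O(H\log^2H)$ suffices.

## 6 Discussion

Under majorization the horizon and the mixing time still matter, but only through a term of order $m$ that is shared by all posteriors. The condition itself is familiar in other roles. It is the uniform stochasticity of Munos (2003) and, for a fixed policy, the pushforward coverability of Amortila et al. (2024), where it controls distribution shift. It is also the Markov case of the smoothness condition of Block et al. (2024), who study regression with martingale noise.

Several earlier results reduce the cost of dependence. Lazaric et al. (2012) bound the error of linear LSTD along the observed path without mixing, and Duan and Wainwright (2022) give sharp bounds for kernel temporal-difference methods on one path. In both, a horizon-dependent factor multiplies the dimension. Ziemann et al. (2024) remove the mixing time from the leading term for weakly sub-Gaussian classes, after a burn-in. Their complexity is multiplied by a long-run variance, which for returns can be of order $H$. Maurer (2023) obtains an additive mixing time for Lipschitz or smooth losses.

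Recent methods for general value classes avoid Bellman completeness (Liu et al., 2025; van der Laan and Kallus, 2026; van der Laan et al., 2026). They are built on one-step transitions, and Proposition 7 applies to them when those transitions are independent. To our knowledge, Theorem 3 is the first bound for general classes in which the complexity term has the regression rate for every horizon and every speed of mixing.

The proof borrows several standard devices. Pairing forward and backward martingales goes back to Lyons and Zheng (1988), for stationary reversible processes. Lemma 8 is a splitting argument as in Janson (2004), and Lemma 13 is the method of mixtures as in Abbasi-Yadkori et al. (2011). The quadratic offset in (1) follows Liang et al. (2015).

The results have limits. They improve on the rate $HK/n$ only when $K$ exceeds $m$ by logarithmic factors, and deterministic dynamics on a continuum, such as Mountain Car, are not majorized. Theorem 3 compares posteriors, but does not give a vanishing certificate of absolute error, since $\mathcal M_n(V^\pi)$ is unknown. We have not optimized the constants, and do not know whether the logarithms in $\Delta$ are necessary.

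## References

Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

B. Abélès, E. Clerico, and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. In *ALT*, 2025.

P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, and Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. In *NeurIPS*, 2024.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3), 2013.

A. Block, A. Rakhlin, and A. Shetty. On the performance of empirical risk minimization with smoothed data. In *COLT*, 2024.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes, 2007.

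Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.

M. M. Fard, J. Pineau, and Cs. Szepesvári. PAC-Bayesian policy evaluation for reinforcement learning. In *UAI*, 2011. arXiv:1202.3717.

A. Horn. On the singular values of a product of completely continuous operators. *Proceedings of the National Academy of Sciences*, 36(7), 1950.

S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3), 2004.

V. Karagulyan and P. Alquier. Empirical PAC-Bayes bounds for Markov chains. In *AISTATS*, 2026.

A. Lazaric, M. Ghavamzadeh, and R. Munos. Finite-sample analysis of least-squares policy iteration. *Journal of Machine Learning Research*, 13, 2012.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

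P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, and N. Jiang. Model selection for off-policy evaluation: New algorithms and experimental protocol. In *NeurIPS*, 2025.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

A. Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.

D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37(3), 1999.

R. Munos. Error bounds for approximate policy iteration. In *ICML*, 2003.

P. M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Annals of Probability*, 28(1), 2000.

S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22, 1996.

L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.

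L. van der Laan, V. Syrgkanis, and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

I. Ziemann, S. Tu, G. J. Pappas, and N. Matni. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. In *ICML*, 2024.

# 7 Appendix

## 7.1 Exponential inequalities

For the upper bounds we condition on $X_0=x_0$. Let $\mathcal G_t=\sigma(X_0,R_0,\dots,R_{t-1},X_t)$, with $\mathcal G_t$ trivial for $t\le0$. The letter $I$ denotes a finite interval of positive integers.

Let $p(x,y)\in[0,1]$ be a jointly measurable density of $P(\cdot|x)$ with respect to $\nu$. Integrals with no indicated measure are taken against $\nu$. For a measure $\alpha$ and a function $u$, define at every $y$

$$\alpha P(y)=\int p(x,y)\,\alpha(dx),\qquad uP(y)=\int u(x)p(x,y)\,\nu(dx).$$

Note that $\int uP=\int u$.

We use the standard change of measure (Catoni, 2007). If $\mathbb Ee^{Z(f)}\le1$ for every $f$, then with probability at least $1-\delta$,

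$$\mu Z\le K(\mu,\mu_0)+\log(1/\delta)\quad\text{for all }\mu.\tag{3}$$

**Lemma 8.** *Let $k\ge1$. If $U_t$ is $\mathcal G_t$-measurable and $\mathbb E[e^{U_t}|\mathcal G_{t-k}]\le1$ for $t\in I$, then $\mathbb E\exp(k^{-1}\sum_{t\in I}U_t)\le1$.*

*In particular, let $g_t\in[0,1]$ be $\mathcal G_t$-measurable, $S=\sum_{t\in I}g_t$ and $S'=\sum_{t\in I}\mathbb E[g_t|\mathcal G_{t-k}]$. Then, for $|\lambda|\le1$,*

$$\mathbb E\exp\Big(\frac{\lambda(S-S')-\lambda^2S'}k\Big)\le1.\tag{4}$$

*Proof.* By successive conditioning, the sum of the $U_t$ over one residue class modulo $k$ has exponential moment at most 1. By convexity, so does the average of the $k$ sums. For (4), use $e^{\lambda g}\le1+(\lambda+\lambda^2)g$ for $g\in[0,1]$. □

**Lemma 9.** *For every bounded measurable $b:\mathcal X\to\mathbb R$,*

$$\mathbb E\exp\Big(\frac1H\sum_{t\in I}\big[b(X_t)\zeta_t-b(X_t)^2/8\big]\Big)\le1.$$

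*Proof.* Let $\zeta_{t,j}=H(R_{t+j}-\mathbb E[R_{t+j}|\mathcal G_t])$, so that $\zeta_t=(1-\gamma)\sum_{j\ge0}\gamma^j\zeta_{t,j}$. The variable $\zeta_{t,j}$ is $\mathcal G_{t+j+1}$-measurable. Given $\mathcal G_t$, it is centered and lies in an interval of length 1. Hoeffding's lemma and Lemma 8 with $k=j+1$ give $\mathbb Ee^{Z_j}\le1$, where

$$Z_j=\frac1{j+1}\sum_{t\in I}\big[b(X_t)\zeta_{t,j}-b(X_t)^2/8\big].$$

The exponent in the statement is the average of the $Z_j$ with weights $(1-\gamma)^2(j+1)\gamma^j$, which sum to 1. Apply Jensen's inequality. □

Define the $k$-step predictable occupation density

$$a_k(y)=\sum_{t\in I}\mathbb E[p(X_{t-1},y)\mid\mathcal G_{t-k}].$$

Its $t$-th term is $\delta_{X_{t-k}}P^k(y)$ if $t\ge k$, and $\delta_{x_0}P^t(y)$ otherwise. For bounded $g$ we have $\int ga_k=\sum_{t\in I}\mathbb E[g(X_t)|\mathcal G_{t-k}]$.

**Lemma 10.** *For $k\ge1$ and $0<\lambda\le1$, with probability at least $1-\delta$,*

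$$\int\big(|a_1-a_k|-\lambda a_k\big)_+\le\frac{km}\lambda\log\frac3\delta.$$

*Proof.* Call the integrand $D(y)$. Applying (4) with $g_t=p(X_{t-1},y)$ and $\pm\lambda$ gives $\mathbb Ee^{\lambda D(y)/k}\le3$ for every $y$. Jensen's inequality for the probability measure $\nu/m$ gives $\mathbb E\exp(\frac\lambda{km}\int D)\le3$. Apply Markov's inequality. □

## 7.2 Proof of Theorem 2

The first lemma supplies the list of reference measures.

**Lemma 11.** *There are an integer $1\le k\le C\log(3mn)$ and a finite set $\mathcal N$ of measurable functions, with $\log|\mathcal N|\le Cm\log(3mn)$, such that the following holds. For every probability measure $\alpha$, some $u\in\mathcal N$ satisfies $\sup_y|\alpha P^k(y)-u(y)|\le1/n$.*

*Proof.* Let $A$ be the operator $u\mapsto uP$ on $L^2(\nu)$. Its singular values satisfy $\sum_is_i(A)^2=\iint p^2\le\iint p=m$. Let $N=\lceil4m\rceil$. The inequality of Horn (1950) states that $\prod_{i\le N}s_i(AB)\le\prod_{i\le N}s_i(A)s_i(B)$ for compact operators. Together with the arithmetic-geometric mean inequality, it gives

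$$s_N(A^j)\le\Big(\prod_{i\le N}s_i(A)\Big)^{j/N}\le(m/N)^{j/2}\le2^{-j}.$$

Hence there is an orthogonal projection $\Pi$ of rank at most $N$ with $\|A^j-\Pi A^j\|\le2^{-j}$.

For $i\ge1$, the function $\alpha P^i$ is a probability density bounded by 1, so its $L^2(\nu)$ norm is at most 1. Therefore $\alpha P^{j+1}=A^j(\alpha P)$ is within $2^{-j}$ of the unit ball of the range of $\Pi$. That ball is covered by $(3\cdot2^j)^N$ balls of radius $2^{-j}$. The functions $\alpha P^{j+1}$ are thus covered by as many balls of radius $2^{1-j}$.

Finally, $\sup_y|uP(y)|\le\sqrt m\,\|u\|_{L^2(\nu)}$. Take $j=\lceil\log_2(2n\sqrt m)\rceil$ and $k=j+2$, and let $\mathcal N$ consist of the functions $uP$ with $u$ a center of one of these balls. □

For the rest of this subsection, $I=\{2,\dots,n+1\}$. Given a bounded measurable function $h\ge1$, define

$$w=\frac{h+hP}{2h},\qquad Tf=\frac{2\,(hf)P}{h+hP},\qquad\|f\|_h^2=\int f^2h.$$

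If $hP=h$, then $w=1$ and $T$ is the time-reversed kernel. In general, $Tf(y)$ is the inner product in $L^2(h\nu)$ of $f$ with $q_y=2p(\cdot,y)/(h+hP)(y)$. Using $p^2\le p$ for the first bound, and Cauchy-Schwarz with $T1\le2$ for the second, we get

$$\|q_y\|_h^2\le\frac{4\,hP(y)}{(h+hP)(y)^2}\le\frac1{h(y)},\qquad(Tf)^2\le2\,T(f^2).\tag{5}$$

The next lemma is the backward step. It contains no factor $H$.

**Lemma 12.** *Fix $h$ as above and $f$ with $|f|\le1/3$. For $1\le t\le n$, let*

$$Y_t=\gamma\zeta_{t+1}\big[f(X_t)-Tf(X_{t+1})\big]-3f(X_t)^2+T(f^2)(X_{t+1})-2\log w(X_{t+1}).$$

*Then $\mathbb E\exp(\sum_{t=1}^nY_t)\le\int h$.*

*Proof.* Fix $y$ and $|z|\le1$. The function $s=zf-f^2$ satisfies $s\ge-1/2$ and $s^2\le2f^2$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we have $e^{zf-3f^2}\le1+s$.

Let $v=(h(1+s))P(y)/h(y)\ge0$. By the definitions of $w$ and $T$,

$$\frac{1+v}2=w(y)\Big(1+\frac{Ts(y)}2\Big).$$

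Hence $v\le((1+v)/2)^2\le w(y)^2e^{Ts(y)}$, and so

$$\int h(x)p(x,y)\,e^{zf(x)-3f(x)^2}\,\nu(dx)\le h(y)\,w(y)^2\,e^{zTf(y)-T(f^2)(y)}.\tag{6}$$

Without changing the joint law, we may write $R_t=r(X_t,X_{t+1},\omega_t)$ for $1\le t\le n$ and $G_{n+1}=g(X_{n+1},\omega_{n+1})$. Here the $\omega_t$ are independent uniform variables, independent of $X_1,\dots,X_{n+1}$. Condition on them. Then $\zeta_{t+1}$ is a function of $(X_{t+1},\dots,X_{n+1})$, bounded by 1, and $Y_t$ is a function of $(X_t,\dots,X_{n+1})$. Taking $z=\gamma\zeta_{t+1}$ in (6) gives, for fixed $x_{t+1},\dots,x_{n+1}$,

$$\int h(x_t)p(x_t,x_{t+1})\,e^{Y_t}\,\nu(dx_t)\le h(x_{t+1}).$$

Since $p(x_0,x_1)\le1\le h(x_1)$, the density of $(X_1,\dots,X_{n+1})$ is at most $h(x_1)\prod_{t=1}^np(x_t,x_{t+1})$. Integrating out $x_1,x_2,\dots,x_n$ in this order leaves at most $\int h(x_{n+1})\,\nu(dx_{n+1})$. □

The third lemma controls the predictions $Tf$ for all $f$ at once.

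**Lemma 13.** *Fix $h$ as above, and let*

$$S_h=\sup_{f\in L^2(h\nu)}\Big\{\sum_{t\in I}\Big[\gamma\zeta_t\,Tf(X_t)-\tfrac12\big(Tf(X_t)\big)^2\Big]-\tfrac12\|f\|_h^2\Big\}.$$

*Then $\mathbb E\exp\big(S_h/H-\frac12\sum_{t\in I}1/h(X_t)\big)\le1$.*

*Proof.* Take the first $N$ elements $e_1,\dots,e_N$ of an orthonormal basis of $L^2(h\nu)$, and let $\phi=(Te_1,\dots,Te_N)^\top$. By (5) and Bessel's inequality, $\|\phi(y)\|^2\le1/h(y)$. Put

$$u=\sum_{t\in I}\gamma\zeta_t\phi(X_t),\qquad Q=\sum_{t\in I}\phi(X_t)\phi(X_t)^\top.$$

Lemma 9 with $b=\gamma\theta^\top\phi$ gives $\mathbb E\exp((\theta^\top u-\frac12\theta^\top Q\theta)/H)\le1$ for every $\theta\in\mathbb R^N$. Averaging over $\theta\sim N(0,H\mathbf I)$ yields

$$\mathbb E\Big[\det(\mathbf I+Q)^{-1/2}\exp\Big(\frac{u^\top(\mathbf I+Q)^{-1}u}{2H}\Big)\Big]\le1.$$

Now $\log\det(\mathbf I+Q)\le\operatorname{tr}Q\le\sum_{t\in I}1/h(X_t)$. Also, $\frac12u^\top(\mathbf I+Q)^{-1}u$ is the supremum defining $S_h$, restricted to the span of $e_1,\dots,e_N$. These restricted suprema increase to $S_h$, so monotone convergence completes the proof. □

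*Proof of Theorem 2.* Lemma 9 and (3) give (1) with the second entry of $\kappa$. By a union bound and a change of $C$, it suffices to prove (1) with the first entry. By scaling, we may assume $|f|\le1/3$. We abbreviate $K=K(\mu,\mu_0)$.

*Choice of $h$.* Take $k$ and $\mathcal N$ from Lemma 11. We have $0\le a_k\le n$ and $\int a_k=n$. Moreover, $a_k=a^0+n'\alpha P^k$, where the function $a^0$ and the integer $0\le n'\le n$ are deterministic, and $\alpha$ is a random probability measure.

Let $\mathcal D$ consist of those functions $a^0+n'u+k+1$, with $u\in\mathcal N$, that take values in $[k,n+k+2]$. This set is deterministic. For every trajectory, it contains a function $h$ with

$$a_k+k\le h\le a_k+k+2.\tag{7}$$

*The good event.* Let $\ell=\log(7|\mathcal D|/\delta)\le CmL$, and let $\xi_t=R_t+\gamma V^\pi(X_{t+1})-V^\pi(X_t)$. With probability at least $1-\delta$, the following hold for all $h\in\mathcal D$ and all $\mu$:

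$$\begin{aligned}
&\text{(a)}&&\mu\textstyle\sum_{t=1}^n\big[f(X_t)\xi_t-f(X_t)^2\big]\le K+\ell,\\
&\text{(b)}&&\mu\textstyle\sum_{t=1}^nY_t\le K+\ell+\log\big((n+k+2)m\big),\\
&\text{(c)}&&S_h\le H\big(\tfrac12\textstyle\sum_{t\in I}1/h(X_t)+\ell\big),\\
&\text{(d)}&&\textstyle\sum_{t\in I}1/h(X_t)\le2\int a_k/h+\ell,\\
&\text{(e)}&&\textstyle\sum_{t\in I}\log w(X_t)\le\int(w-1)a_k+k\ell,\\
&\text{(f)}&&\textstyle\int(a_k-2a_1)_+\le4km\log(21/\delta),\\
&\text{(g)}&&\mu\textstyle\int f^2a_1\le2\mu\sum_{t\in I}f(X_t)^2+4(K+\ell).
\end{aligned}$$

Each line fails with probability at most $\delta/7$, by (3) or Markov's inequality, and a union bound over $\mathcal D$ where needed:

- (a) uses Hoeffding's lemma, since given $\mathcal G_t$ the variable $\xi_t$ is centered and lies in an interval of length 1.
- (b) and (c) use Lemmas 12 and 13.
- (d) uses (4) with $g_t=k/h(X_t)$ and $\lambda=1$.
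- (e) uses Lemma 8 with $U_t=\log w(X_t)-\mathbb E[w(X_t)-1|\mathcal G_{t-k}]$, which is allowed because $xe^{1-x}\le1$.
- (f) is Lemma 10 with $\lambda=1/2$.
- (g) uses (4) with lag 1, $g_t=f(X_t)^2$ and $\lambda=-1/2$.

*Conclusion.* On this event, take $h$ satisfying (7). Since $a_k/h\le1$, lines (c) and (d) give

$$S_h\le H(m+3\ell/2)\le C\Delta.$$

For the same reason,

$$2\int(w-1)a_k=\int hP\,\frac{a_k}h-n\le\int h-n\le(k+2)m.$$

So (e) gives $2\sum_{t\in I}\log w(X_t)\le C\Delta$. Next, $h\le2a_1+(a_k-2a_1)_++k+2$, so (f) and (g) give

$$\mu\|f\|_h^2\le C\Big(\mu\sum_{t=1}^nf(X_t)^2+K+\Delta\Big).$$

Finally, $\zeta_t=\xi_t+\gamma\zeta_{t+1}$. The definitions of $Y_t$ and $S_h$, together with the second part of (5), give for every $f$

$$\sum_{t=1}^nf(X_t)\zeta_t\le\sum_{t=1}^n\big[f(X_t)\xi_t+Y_t+3f(X_t)^2\big]+2\sum_{t\in I}\log w(X_t)+S_h+\tfrac12\|f\|_h^2.$$

Integrate against $\mu$, and insert (a), (b) and the three bounds just obtained. □

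## 7.3 Proof of Corollary 5

Take $I=\{1,\dots,n\}$, so that $a_1$ is the density of $n\rho_n$. Let $\varrho=\rho^\pi P$, which is a density of $\rho^\pi$, and let $k=1+t_{\rm mix}\lceil\log_2n\rceil$.

The largest total variation distance between rows of $P^t$ is submultiplicative in $t$. So each term of $a_k$ with $t\ge k$ is within $1/n$ of $\varrho$ at every point, and each other term is within 1. Hence $|a_k-n\varrho|\le k+1$.

By Lemma 10, with probability at least $1-\delta/2$,

$$\int\big(|a_1-n\varrho|-\lambda n\varrho\big)_+\le\frac{km}\lambda\log\frac6\delta+2(k+1)m\le\frac{Cm\,t_{\rm mix}L^2}\lambda.$$

On this event, every $V:\mathcal X\to[0,1]$ satisfies

$$|\varepsilon_n^2(V)-\varepsilon_\pi^2(V)|\le\lambda\varepsilon_\pi^2(V)+\frac{Cm\,t_{\rm mix}L^2}{\lambda n}.$$

Take $\lambda=\eta/3$, and combine this with Theorem 3 at parameters $\eta/3$ and $\delta/2$. The proof of Corollary 4 then applies unchanged. □

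## 7.4 Proof of Theorem 6

We give one family for each term, and bound the Bayes risk under a uniform prior on that family.

**The term $H\min(m,d)/n$.** Let $J=\max\{1,\lfloor\min(d,(m-1)/2,n/(8H))\rfloor\}$. The states are $1,\dots,J+1$ and $1',\dots,J'$, so counting measure majorizes the chain with mass $2J+1\le m$. Primed states have reward $1-\gamma$, and the others have reward 0.

The chain starts at 1, and $J+1$ is absorbing. Every other state is left with probability $1-\gamma$ per step. On leaving $j'$, the chain moves to $j+1$. On leaving $j$, it moves to $j'$ with probability $\theta_j\in\{1/4,3/4\}$, and to $j+1$ otherwise. Let $\mathcal F$ consist of the $2^J$ resulting value functions.

With $g=\gamma/(1+\gamma)\in[1/3,1/2]$, we have

$$V^\pi(j')=1-g+gV^\pi(j+1),\qquad V^\pi(j)=g\big[\theta_jV^\pi(j')+(1-\theta_j)V^\pi(j+1)\big].$$

Unprimed states thus have value at most $1/2$, and

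$$V^\pi(j')-V^\pi(j+1)=(1-g)(1-V^\pi(j+1))\ge1/4.$$

Changing $\theta_j$ alone therefore changes $V^\pi(j)$ by at least $1/24$.

Even the infinite trajectory contains only one Bernoulli$(\theta_j)$ outcome. Given that trajectory and all the other parameters, each value of $\theta_j$ has posterior probability at least $1/4$. Hence, given the trajectory, every estimator has expected squared error at least $c$ at state $j$.

Let $N_j$ count the times $0\le t<n$ with $X_t=j$, so that $\rho_n(j)\ge\gamma N_j/n$. The entry time of $j\le J$ has mean at most $2(j-1)H\le n/4$, and so is at most $n/2$ with probability at least $1/2$. Therefore $\mathbb EN_j\ge\frac12H(1-\gamma^{n/2})\ge c\min(H,n)$. The Bayes risk is at least

$$\frac{cJ\min(H,n)}n\ge c\min\Big\{1,\frac{H\min(m,d)}n\Big\}.$$

This already proves the theorem when $n\le32H$.

**The term $d/n$.** We define a family that is also used for Proposition 7. There are two *plain* states, 0 and 1, and *coded* states $(u,b)\in\mathbb F_2^d\times\mathbb F_2$. Given $\theta\in\mathbb F_2^d$, each state has a label $\chi\in\{0,1\}$. A plain state is its own label, and $\chi(u,b)=b+\langle\theta,u\rangle$ modulo 2. The reward at $x$ is $(1-\gamma)\chi(x)$.

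The next state is coded with probability $\epsilon$ and plain otherwise. Its label differs from the current one with probability $\beta_1$ in the first case and $\beta_0$ in the second. For a coded state, $u$ is drawn uniformly and $b$ is then determined by the label.

The kernel has at most two distinct rows, so it is majorized with mass 2. The labels form a Markov chain with flip probability $\beta=\epsilon\beta_1+(1-\epsilon)\beta_0$, which gives

$$V^\pi=\frac12+\frac{\chi-1/2}{1+2\gamma\beta H}.\tag{8}$$

Now let $n\ge32H$, $\beta_0=\beta_1=1/(2H)$ and $\epsilon=\min\{1,d/(4(n+1))\}$. Start at a uniformly random plain state, and let $\mathcal F$ consist of the $2^d$ functions (8). The two labels have values at least $1/2$ apart. Reveal the labels of all visited states to the estimator.

By Markov's inequality, at most $d/2$ of $X_1,\dots,X_{n+1}$ are coded with probability at least $1/2$. The labels are stationary with correlation $\gamma^{|s-t|}$, so their average over $0\le t<n$ has variance at most $H/(2n)$. By Chebyshev's inequality, this average lies in $[1/4,3/4]$ with probability at least $3/4$. Both events are determined by the revealed data, and they occur together with probability at least $1/4$.

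On their intersection, $\rho_n$ gives every coded state mass at least $\epsilon2^{-d}/4$. The posterior of $\theta$ is uniform on the solutions of the observed linear equations. At least $2^d$ coded states have $u$ outside the span of the observed vectors. Each of them has a uniform posterior label, and hence posterior expected squared error at least $1/16$. The Bayes risk is therefore at least $\epsilon/256\ge c\min\{1,d/n\}$.

Choosing the family with the larger bound proves the theorem. □

## 7.5 Proof of Proposition 7

Use the coded family with $\epsilon=1/H$, $\beta_0=0$ and $\beta_1\in\{1/4,3/4\}$. Let $\mathcal F$ consist of the $2^{d+1}$ functions (8). Rows of $P^t$ differ by at most $(1-2\beta)^{t-1}$ in total variation, so $t_{\rm mix}\le CH$. Under $\rho^\pi$, the label is uniform, the state is independently coded with probability $\epsilon$, and $u$ is uniform.

Draw $\theta$ uniformly. A sample of independent transitions is determined by four items: which states are coded, the labels of the starting states, the vectors $u$, and the bits $b$. Indeed, a plain next state repeats the starting label. The law of the first three items does not depend on $\beta_1$ or $\theta$.

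If the observed vectors $u$ are linearly independent, then given these three items and all hidden labels, the bits $b$ are independent and uniform. The two laws of the data, one for each $\beta_1$, therefore coincide on this event.

The expected number of coded states in the sample is $2n/H\le d/8$, so there are at most $d/2$ of them with probability at least $3/4$. That many uniform vectors are linearly dependent with probability at most $2^{-d/2}\le1/4$. The two laws thus share mass at least $1/2$.

By (8), the two possible values of the plain state 1 differ by

$$\frac\gamma{2(1+\gamma/2)(1+3\gamma/2)}\ge\frac1{15}.$$

For some $\beta_1$ and $\theta$, the estimator therefore errs by at least $1/30$ at that state with probability at least $1/4$. The state has stationary mass $(1-1/H)/2\ge1/4$, which gives $\varepsilon_\pi^2(\hat V)\ge1/3600$. □
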